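# Learning Relevance from a Few Measurements per Round: The Minimax Regret

Claude

*Autonomous unpublished manuscript*

**Abstract—**Contextual bandit algorithms that learn which dimensions of the context are relevant ordinarily observe all of them. We determine what can be achieved when only a constant number of dimensions may be measured in each round. There are $K$ arms, and the context sequence in $[0,1]^d$ is arbitrary. The expected reward of each arm is a Lipschitz function of its own unknown set of $s$ dimensions. For fixed $K$ and $s$ and any constant budget of at least $(K+2)s$ measurements, we prove that the minimax regret against an oracle that sees everything is
$$\min\Big\{T,\;\;T^{\frac{s+1}{s+2}}+d^{\frac{s+1}{s+4}}T^{\frac{s+2}{s+4}}+d^{\frac{2s}{5}}T^{\frac35}\Big\}$$
up to logarithmic factors. The optimal full-observation rate therefore survives exactly up to $d\approx T^{s/((s+1)(s+2))}$. In high dimensions, the exponent of $T$ is $3/5$ for every $s$. Our algorithm lets each measured value decide which dimension is measured next. We prove that for $s\ge2$, learners that fix their measurements at the start of each round are polynomially worse, even when the dimensions are independent.

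**Index Terms—**Online learning, contextual multi-armed bandit, relevance learning, limited observation, minimax regret.

## I. Introduction

A clinician choosing among treatments has thousands of tests available, but can order only a handful for one patient. A similar constraint arises when a device must power a sensor to read it, or when a recommender must pay for a user attribute. In such applications, a main benefit of knowing the relevant dimensions is that the others need not be measured. The difficulty is that relevance must itself be learned from the same few measurements.

Turğay, Bulucu and Tekin [1], following [2], model relevance by a contextual multi-armed bandit (CMAB) in which each arm depends on at most $s$ of the $d$ context dimensions. With finitely many arms, their algorithm has regret $\tilde O(T^{1-1/(2+2s)})$ on any fixed context sequence. It tests relevance on tuples of $2s$ dimensions, so that any two candidates can be examined together. Each test involves few dimensions, but all tests run in every round, so the whole context must be observed. We ask what is possible when the learner can afford only one such test per round.

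If all arms share their relevant dimensions, one can treat the $d^s$ candidate tuples as separate learners and combine them by corralling [3]. This reaches average regret $\epsilon$ after about $d^s\epsilon^{-(s+2)}$ rounds, which is the number of candidates times the cost of learning with one of them. We show that the necessary and sufficient number of rounds is, up to logarithms,
$$\epsilon^{-(s+2)}\;+\;d^{(s+1)/2}\epsilon^{-(s+4)/2}\;+\;d^{s}\epsilon^{-5/2}.$$
The first term is needed even when the relevant dimensions are known. The last term shows that, in high dimensions, examining an $s$-dimensional candidate costs no more than testing a function of *one* variable. We assume nothing about the distribution or correlation of the contexts, and no minimum signal strength.

Our algorithm, *CMAB with Routed Sensing* (CMAB-RS), rests on two methods.

The first is a random routing rule that maps the values measured so far to the next dimension to measure. Each candidate then receives its few observations mostly on a thin slice of its domain, where they lie close enough to be compared. The slices differ between candidates, so every round serves some candidate.

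The second is a slice-by-slice comparison of every candidate with a randomly chosen incumbent. The relevant tuple beats the incumbent wherever the incumbent errs, and it loses nowhere. A candidate that is no better than the incumbent cannot do both. Hence each failed incumbent removes half of the remaining candidates on average.

Section II reviews related work and Section III states the problem. Section IV describes CMAB-RS, and Section V proves the upper and lower bounds. Section VI illustrates the rates and Section VII concludes.

## II. Related Work

**Table I.** Regret with a fixed number of arms, up to logarithms.

| Method | Measurements per round | Regret |
|---|---|---|
| CMAB-RL [1] | $d$ | $\mathrm{poly}(d)\,T^{\frac{2s+1}{2s+2}}$ |
| Corralling [3], shared relevance | $s$ | $d^{\frac{s}{s+2}}T^{\frac{s+1}{s+2}}$ |
| CMAB-RS, with matching lower bound | $(K+2)s$ | $T^{\frac{s+1}{s+2}}+d^{\frac{s+1}{s+4}}T^{\frac{s+2}{s+4}}+d^{\frac{2s}{5}}T^{\frac35}$ |

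### A. Related Work in CMAB

When the relevant dimensions are known, the optimal regret has order $T^{(s+1)/(s+2)}$ [4], [5]. Unknown relevance is studied in [1], [2] and, under distributional assumptions, in [6], [7]. All of these works observe the entire context.

Atan and van der Schaar [8] study simultaneous and sequential measurement in finite context spaces. They compete with the best budgeted policy, and their bounds grow with the number of partially observed contexts. Bouneffouf et al. [9] propose Thompson sampling with restricted contexts. Linear bandits with coordinates that are missing at random are treated in [10], [11]. To our knowledge, the minimax regret of the problem considered here was not known for any $s$.

### B. Related Work in Learning from Few Attributes

Learning from a few attributes per example goes back to [12]. Linear prediction is studied in [13], [14], and costly features in [15]. Saad and Blanchard [16] show that consulting two experts per round instead of one permits fast rates, which parallels our use of an incumbent.

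Several of our tools are known. The $\epsilon^{-5/2}$ rate for testing a univariate Lipschitz function and the random-sign construction behind it are classical [17]. Foster, Krishnamurthy and Luo [18] exploit the fact that a loss gap can be estimated faster than a model can be learned. We remove bias by double cross-fitting [19]. Our routing probabilities are in the spirit of precision sampling [20], and hashing along a path resembles [21]. Arms are selected by inverse gap weighting [22], [23], with an induction adapted from [24].

Our contributions are the use of routing to search for relevant dimensions, the elimination argument for arbitrary sequences, and the lower bound for sequential measurement.

## III. Problem Formulation

There are $K\ge2$ arms and $T\ge2$ rounds. An arbitrary sequence $x(1),\dots,x(T)\in[0,1]^d$ is fixed in advance and hidden from the learner. In round $t$, the learner measures at most $b$ coordinates of $x(t)$ and selects an arm $a(t)$. It then receives a reward in $[0,1]$, drawn independently from a distribution that depends on $(x(t),a(t))$ and has mean $\mu_{a(t)}(x(t))$.

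**Assumption 1.** *For known $1\le s\le d$ and $L\ge1$, each arm $a$ has an unknown set $\boldsymbol c_a\subseteq[d]$ of size $s$ such that*
$$|\mu_a(x)-\mu_a(x')|\le L\max_{i\in\boldsymbol c_a}|x_i-x'_i|\qquad\text{for all }x,x'.$$

A *sequential* learner may choose each measurement after seeing the earlier measurements of the same round. A *panel* learner chooses all measurements of a round at its start. Both may randomize and use all earlier rounds. The regret is
$$\mathrm{Reg}(T)=\sum_{t=1}^T\Big(\max_a\mu_a(x(t))-\mu_{a(t)}(x(t))\Big).$$
The oracle in this definition may itself use $Ks$ coordinates.

Put $\ell=\log(2dT)$. Constants $c,C>0$ depend only on $s,L,K$ and may change between occurrences. The notation $\tilde O$ hides a factor $C\ell^C$. We write $u_+=\max\{u,0\}$ and $u_-=(-u)_+$.

## IV. The Learning Algorithm

CMAB-RS is built from an online predictor for a single function. The predictor faces a fixed sequence of at most $T$ contexts $x_t$ with independent labels $y_t\in[0,1]$. The label means are $f_t=f(x_t)$, where $f$ satisfies Assumption 1.

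A *candidate* is an ordered tuple $B\in[d]^s$. We fix a candidate $S$ that lists the relevant dimensions of $f$.

**Partitions.** The predictor takes as inputs two powers of two, $m\le T$ and $w\le\min\{m,d\}$. Divide $[0,1]$ into $w$ equal intervals. The *symbol* of a number is the index of its interval.

- A *slice* $z=(z_1,\dots,z_{s-1})$ is the subset of $[0,1]^s$ on which the first $s-1$ coordinates have these symbols.
- A *box* of resolution $k\in\{1,2,4,\dots,m\}$ is a nonempty intersection of a slice with a dyadic cube of side $1/k$.
- A *cell* is a box of resolution $m$.

The boxes in a slice form a tree whose root is the slice and whose nodes have at most $2^s$ children. The tree has $N_k=k\max\{1,k/w\}^{s-1}$ boxes of resolution $k$. Write $N=N_m$. There are $m^s/N$ slices, and
$$N_k/k^2\le\max\{1,N/m^2\}\quad\text{for all }k.\tag{1}$$
Round $t$ *lies in* a box of $B$ if the projection of $x_t$ onto $B$ does.

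The remaining parameters are
$$\tau=\frac T{m^2}+m^s+d^s\Big(\sqrt N+\frac N{m^2}\Big),\tag{2}$$
$$J=\lceil C_1\ell\rceil,\quad P=C_2\ell^{2s+2},\quad\alpha=\frac1{100P^3},\quad\eta=\frac{P\tau}\alpha,\quad\theta=\frac\eta\alpha,$$
where first $C_1$ and then $C_2$ are chosen sufficiently large.

**Routing.** A *routing table* attaches an independent, uniformly random ranking of $[d]$ to every string $(i_1,z_1,\dots,i_j,z_j)$ of dimensions and symbols with $0\le j<s$. Let $H=\sum_{i=1}^d1/i$.

A *walk* starts with the empty string and takes $s$ steps. At each step it consults the ranking attached to the current string and picks the dimension of rank $k$ with probability $1/(Hk)$. It measures that dimension and appends the dimension and its symbol to the string.

If the round lies in slice $z$ of $B$, the walk measures the tuple $B$ with a known probability $p_{B,z}$. Averaging over the table gives
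$$\mathbb E\,p_{B,z}=d^{-s}.\tag{3}$$

The predictor draws $J$ independent tables once. In each round it performs one walk, using a uniformly chosen table.

For each table, candidate and slice, it distributes the resulting records among $4J$ *independent* subsamples. Each subsample includes every round of the slice independently with probability
$$r=p_{B,z}/(4J^2).$$
This is possible because a record is available with probability $p_{B,z}/J$, which is at least $1-(1-r)^{4J}$. The predictor keeps the record with probability equal to the second quantity divided by the first. It then draws the $4J$ membership indicators conditioned on not all being zero.

**Scores.** Time is divided into windows, each with an *incumbent* candidate $A$. The prediction $g_t$ is the mean of the earlier labels of the window in the same cell of $A$. Empty means are zero.

Fix a table, a candidate $B$ and a slice $z$. Take four of the subsamples, $\mathcal D_0,\dots,\mathcal D_3$, restricted to the current window. Assign to each cell the smallest box that contains it and has at least $J$ records of $\mathcal D_3$. If there is no such box, assign the slice itself. For $i=1,2$, let $\hat h^i_t$ be the mean label of $\mathcal D_i$ in the box assigned to the cell of round $t$. Compute
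$$X=\sum_{t\in\mathcal D_0}\Big[(y_t-g_t)^2-(y_t-\hat h_t^1)(y_t-\hat h_t^2)\Big].\tag{4}$$

For table $j$, let $X_{B,z,j}$ be the median of (4) over the $J$ groups of four subsamples. Define
$$X_B^{\pm}=d^s\min_j\max_z\,(X_{B,z,j})_\pm,\qquad X^*=\max_{B\in[d]^s}X_B^+.$$
Thus $X_B^+$ is evidence that $B$ beats the incumbent somewhere, and $X_B^-$ is evidence that it loses somewhere.

> **Algorithm 1: Predict**
>
> Draw the tables and set the pool to $[d]^s$. Open a window with a uniformly random incumbent. In each round:
>
> 1. Measure the incumbent's dimensions and output $g_t$. Perform one walk and receive $y_t$.
> 2. Update the scores. Remove from the pool every $B$ with
> $$X_B^->\eta\qquad\text{or}\qquad X^*>2P(X_B^++2\eta).\tag{5}$$
> 3. If $X^*>5\theta$ and the pool is nonempty, discard the records. Open a new window with an incumbent drawn uniformly from the pool.

The predictor makes at most $2s$ measurements per round. Evaluating its prediction without updating it takes at most $s$.

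**Selecting arms.** Let $M=\lceil\log_2T\rceil$, $\pi_i=2^{i-1}/(2^M-1)$ and $\gamma=\sqrt{T/\tau}$. CMAB-RS keeps an independent predictor for every level $i\in[M]$ and arm $a$, with prediction $g^i_a$. Set $g^0_a=0$. Each level collects its data using the level below it, so no predictor influences its own input sequence.

> **Algorithm 2: CMAB-RS**
>
> In each round:
>
> 1. Draw level $i$ with probability $\pi_i$, and evaluate $g^{i-1}_a$ for all arms.
> 2. Let $\hat a$ maximize these values, and put $\hat\Delta_a=g^{i-1}_{\hat a}-g^{i-1}_a$.
> 3. Draw arm $a\ne\hat a$ with probability $\nu_a=1/(K+\gamma\pi_i\hat\Delta_a)$, and $\hat a$ with the remaining probability $\nu_{\hat a}$.
> 4. For the drawn arm $a$, let predictor $(i,a)$ make its measurements. Play $a$ and give the reward to this predictor as its label.

A round uses at most $(K+2)s$ measurements. The running time is polynomial in $T$ and $d^s$. If $w=1$, the walks ignore the measured values, and CMAB-RS can be run as a panel learner with at most $(2K+1)s$ measurements. To do so, it measures the incumbents of both levels for all arms and one tuple from a walk. The predictors of a level then share their tables, which does not affect the guarantee of any one of them.

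## V. Regret Analysis

### A. The Main Result

Define
$$\rho(d,T)=T^{\frac{s+1}{s+2}}+d^{\frac{s+1}{s+4}}T^{\frac{s+2}{s+4}}+d^{\frac{2s}5}T^{\frac35},\qquad
\rho_{\rm pan}(d,T)=T^{\frac{s+1}{s+2}}+d^{\frac{2s}{s+4}}T^{\frac{s+2}{s+4}}.$$

**Theorem 1.** *Let $b\ge(K+2)s$. With $m$ and $w$ chosen as at the end of Section V-B, CMAB-RS satisfies*
$$\mathbb E\,\mathrm{Reg}(T)=\tilde O\big(\min\{T,\rho(d,T)\}\big)$$
*on every context sequence. If $s\le4$ and $b\ge(2K+1)s$, its panel version has expected regret $\tilde O(\min\{T,\rho_{\rm pan}(d,T)\})$.*

**Theorem 2.** *For every $b\ge1$ and every sequential learner, some instance has*
$$\mathbb E\,\mathrm{Reg}(T)\ge c\min\{T,\rho(d/b,T)\}.$$
*For panel learners, the same holds with $\rho_{\rm pan}$ in place of $\rho$.*

The two theorems determine the minimax regret, up to logarithms, for every budget between $(K+2)s$ and a power of $\ell$. Writing $d=T^\kappa$, there are three regimes.

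- For $\kappa\le\frac{s}{(s+1)(s+2)}$, the rate is the same as with known relevant dimensions.
- From there to $\kappa=\frac2{2s+5}$, the middle term of $\rho$ dominates.
- Beyond that point the last term dominates, until the regret becomes linear at $\kappa=1/s$.

For $s\ge2$, every panel learner is polynomially worse throughout $\frac1{2s+4}<\kappa<\frac1s$.

The main step towards Theorem 1 is a bound for online regression.

**Theorem 3.** *Algorithm 1 satisfies $\mathbb E\sum_t(g_t-f_t)^2=\tilde O(\tau)$.*

The proof proceeds as follows. Routing converts a sum over slices into a maximum (Lemma 1). The statistic (4) compares two losses on a slice with additive error about $\sqrt N$ (Lemmas 2 and 3). The scores therefore track the total wins and losses of each candidate (Lemma 4). This limits both the number of windows and the error within each one (Lemma 5). Finally, Lemma 6 converts prediction error into regret.

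### B. Proof of Theorem 1

**Lemma 1.** *Fix a candidate $B$ and nonnegative numbers $a_z$ indexed by the slices. With probability at least $1-2^{-J}-sJe^{-J}$,*
$$\max_zp_{B,z}a_z\le2d^{-s}\sum_za_z\quad\text{for some table},$$
$$\max_zp_{B,z}a_z\ge\big((J+1)Hd\big)^{-s}\sum_za_z\quad\text{for every table}.$$

*Proof.* Assume $\sum_za_z>0$. By (3) and Markov's inequality, each table satisfies the first inequality with probability at least $1/2$.

For the second, fix a table and write $B=(i_1,\dots,i_s)$. Let $a(z_1,\dots,z_j)$ be the sum of $a_z$ over the slices with this prefix. The first step of the walk picks $i_1$ with probability at least $1/(Hd)$.

We now choose symbols one at a time. Suppose $z_1,\dots,z_{j-1}$ have been chosen, where $j<s$. As $z_j$ varies, the $w$ ranks of $i_{j+1}$ are independent, uniform on $[d]$, and independent of the earlier choices. Call $z_j$ good if this rank is at most
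$$(J+1)\,d\,\frac{a(z_1,\dots,z_j)}{a(z_1,\dots,z_{j-1})}.$$
Either one of these events is certain, or their probabilities sum to at least $J+1-w/d\ge J$. So a good symbol exists with probability at least $1-e^{-J}$. Along a sequence of good symbols the ratios telescope, which gives the second inequality. ∎

We next introduce notation for an arbitrary interval $I$ of rounds and an arbitrary candidate $A$. Predictions and scores are those that would be obtained if $I$ were the current window and $A$ its incumbent. They are well defined because the walks depend on neither the incumbent nor the pool. All sums below are over rounds in $I$.

Let $n_G$ be the number of rounds in a box $G$. For a slice $z$ of $B$ and a function $h$ that is constant on the cells of $B$, put
$$Z_z=\sum_{t\in z}(g_t-f_t)^2,\qquad Z_z(h)=\sum_{t\in z}(h_t-f_t)^2,\qquad Q_z=\min_hZ_z(h).$$
Then $Z=\sum_zZ_z$ is the incumbent's error, and $Q_B=\sum_zQ_z$ is the approximation error of $B$. Let $\xi_t=y_t-f_t$.

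**Lemma 2.** *With probability at least $1-1/(3T)$ over the labels, the following hold for all $I,A,B$, all boxes $G$ and slices $z$ of $B$, and all $h$:*
$$\Big|\sum_{t\in G}\xi_t\Big|\le C\sqrt{\ell n_G},\tag{6}$$
$$\Big|\sum_{t\in z}\big[(y_t-g_t)^2-(y_t-h_t)^2\big]-\big(Z_z-Z_z(h)\big)\Big|\le\frac\alpha2\big(Z_z+Z_z(h)\big)+\frac{C\ell N}\alpha,\tag{7}$$
$$(1-\alpha)Z\le(1+\alpha)Q_A+\eta,\qquad(1-\alpha)Q_A\le(1+\alpha)Z+\eta.\tag{8}$$

*Proof.* There are at most $(2dT)^C$ choices of $I,A,B,G$. Hence (6) follows from Hoeffding's inequality and a union bound.

The expression inside the absolute value in (7) equals
$$2\sum_{t\in z}\xi_t(f_t-g_t)+2\sum_{t\in z}\xi_t(h_t-f_t).$$
Since $g_t$ depends only on earlier labels, the exponential supermartingale given by Hoeffding's lemma bounds the first term in absolute value by $\frac\alpha2Z_z+C\ell/\alpha$.

For the second term, consider a cell $G$ and let $\bar f$ be the average of $f_t$ on it. Write $h-f_t=(h-\bar f)+(\bar f-f_t)$. Apply (6) to the first part, and Hoeffding's inequality to the second, whose coefficients are deterministic. Simultaneously for all $h$, this gives
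$$2\Big|\sum_{t\in G}\xi_t(h-f_t)\Big|\le C\Big(\ell\sum_{t\in G}(h-f_t)^2\Big)^{1/2}\le\frac\alpha2\sum_{t\in G}(h-f_t)^2+\frac{C\ell}\alpha.$$
Summing over the $N$ cells of the slice proves (7).

Finally, number the rounds within one cell of $A$ by $j=1,2,\dots$. Running means satisfy $\min_h\sum_j(y_j-h)^2=\sum_j(1-1/j)(y_j-g_j)^2$. Therefore
$$0\le\sum_t(y_t-g_t)^2-\min_h\sum_t(y_t-h_t)^2\le m^s(1+\log T),$$
where $h$ ranges over functions constant on the cells of $A$. Sum (7) over the slices of $B=A$. Choosing $h$ to attain $Q_A$ gives the first inequality in (8). Choosing $h$ to minimize the empirical loss gives the second. ∎

**Lemma 3.** *Fix the tables and labels satisfying Lemma 2. There is $\Xi=C\ell^2/\alpha$ such that, with probability at least $1-1/(3T)$, for all $I,A,B,z,j$,*
$$X_{B,z,j}\le r\big[(1+\alpha)Z_z-(1-\alpha)Q_z+\Xi N\big]+\Xi\sqrt N,\tag{9}$$
*and, for the relevant tuple,*
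$$X_{S,z,j}\ge r\Big[\frac{Z_z}2-\Xi\Big(N+\frac{n_z}{m^2}\Big)\Big]-\Xi\Big(\sqrt N+\frac N{m^2}\Big).\tag{10}$$
*Here $r$ is the sampling rate of the slice under table $j$.*

*Proof.* It suffices to prove the bounds for one copy $X$ of (4) with probability $3/4$. The median then fails with probability at most $e^{-J/8}$, and a union bound applies.

By the Chernoff bound, the following holds with probability at least $7/8$. Every box with at least $J$ records of $\mathcal D_3$ has $rn_G\ge J/2$, and every other box has $rn_G\le2J$. Fix such a $\mathcal D_3$. Let $U_G$ be the set of rounds whose cell is assigned the box $G$. At most $N$ of these sets are nonempty, and we consider only those.

Given its size, a nonempty subsample of $G$ is uniform. Hence the mean label $\hat h^i_G$ has expectation
$$h_G=\big(1-(1-r)^{n_G}\big)\frac1{n_G}\sum_{t\in G}y_t.$$
Its variance is at most
$$\mathbb E\frac1{\max\{1,|\mathcal D_i\cap G|\}}\le\min\Big\{1,\frac2{rn_G}\Big\}.$$
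Set $h_t=h_G$ for $t\in U_G$. This function is constant on cells. With $\delta^i_G=\hat h^i_G-h_G$, we have
$$X=\sum_{t\in\mathcal D_0}\big[(y_t-g_t)^2-(y_t-h_t)^2\big]+\sum_G(\delta_G^1+\delta_G^2)\!\!\sum_{t\in U_G\cap\mathcal D_0}\!\!(y_t-h_G)-\sum_G\delta_G^1\delta_G^2\,|U_G\cap\mathcal D_0|.$$

The first sum has variance at most $4r\sum_{t\in z}(g_t-h_t)^2\le8r(Z_z+Z_z(h))$. The other two sums have mean zero, because the subsamples are independent. A term of the third sum has second moment at most $6$. A term of the second has second moment at most
$$4+\frac{4r}{|U_G|}\Big(\sum_{t\in U_G}(y_t-h_G)\Big)^2.$$
Write $y_t-h_G=(f_t-h_G)+\xi_t$ and note that $U_G$ is a union of cells. Cauchy–Schwarz and (6) show that these bounds add up to at most $8rZ_z(h)+C\ell N$.

Terms belonging to boxes of the same resolution are independent, and there are at most $C\ell$ resolutions. It follows that
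$$\operatorname{Var}X\le C\ell^2\big(N+rZ_z+rZ_z(h)\big).$$
Apply Chebyshev's inequality, use (7) for the mean, and split the square root by the arithmetic–geometric mean inequality. With probability at least $7/8$,
$$\big|X-r(Z_z-Z_z(h))\big|\le\alpha r\big(Z_z+Z_z(h)\big)+\frac{C\ell^2}\alpha\big(\sqrt N+rN\big).\tag{11}$$
Since $Z_z(h)\ge Q_z$, this proves (9).

Now let $B=S$, and let $G$ have resolution $k$. For $t\in U_G$, Assumption 1 and (6) give
$$|h_G-f_t|\le L/k+C\sqrt{\ell/n_G}+e^{-J/2}.$$
This also holds when the slice was assigned by default, because then $L/k\ge1$.

If $k<m$, then $U_G$ is a union of children of $G$ that each have fewer than $J$ records. Thus $|U_G|\le2^{s+1}J/r$. Summing over the boxes and using (1),
$$Z_z(h)\le C\Big(\frac{n_z}{m^2}+\ell N+\frac{\ell^2}r\Big(1+\frac N{m^2}\Big)\Big).$$
Substituting this into (11) proves (10). ∎

Define the total wins and losses of $B$ by
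$$\Pi_B^\pm=\sum_z\big((1+\alpha)Z_z-(1-\alpha)Q_z\big)_\pm.$$

**Lemma 4.** *There is an event of probability at least $1-1/T$, determined by the labels, tables and subsamples, on which (8) holds and, for all $I,A,B$,*
$$X_B^+\le\Pi_B^++\eta,\qquad X_B^-\ge\frac{\Pi_B^-}P-\eta,\qquad X_S^+\ge\frac ZP-\eta,\qquad X_S^-\le\eta.\tag{12}$$

*Proof.* Fix labels satisfying Lemma 2, and put $D_z=(1+\alpha)Z_z-(1-\alpha)Q_z$. For every $I,A,B$, apply Lemma 1 to the four arrays
$$(D_z)_++\Xi N,\qquad(-D_z-\Xi N)_+,\qquad\Big(\frac{Z_z}2-\Xi N-\frac{\Xi n_z}{m^2}\Big)_+,\qquad\Xi N+\frac{\Xi n_z}{m^2}.$$
None of them depends on the tables. For large $C_1$, all these applications succeed together with probability at least $1-1/(3T)$.

Choose $C_2$ so that $P\ge8J^2((J+1)H)^s$ and $\eta\ge\Xi\tau$. For each array $(a_z)$, Lemma 1 then says that $d^s\max_z ra_z$ is at most $\sum_za_z$ for some table, and at least $\frac2P\sum_za_z$ for every table.

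The first two inequalities in (12) follow from (9) and the first two arrays. The last two follow from (10) and the last two arrays. In each case the additive errors total at most $\Xi\tau$, since $\sum_zN=m^s$ and $\sum_zn_z\le T$. ∎

**Lemma 5.** *On the event of Lemma 4, $S$ is never removed and each window has error at most $6P\theta+1$. The expected number of windows, over the draws of the incumbents, is at most $s\log_2d+3$.*

*Proof.* Since $\Pi_B^+\le2Z$, (12) gives
$$X^*\le2Z+\eta\le2P(X_S^++2\eta).\tag{13}$$
Also $X_S^-\le\eta$. So neither rule in (5) removes $S$.

Before the last round of a window we have $X_S^+\le5\theta$, and hence $Z\le P(5\theta+\eta)\le6P\theta$. The last round adds at most one.

Fix the start of a window. As the interval grows, each $Q_B$ is nondecreasing and increases by at most one per round. Let $t_B$ be the first time at which $Q_B\ge\theta$, or $\infty$ if there is none. These times do not depend on the incumbent $A$.

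Up to and including time $t_A$, (8) and $1\le\eta=\alpha\theta$ give $Z\le(1+5\alpha)\theta$. By (13), $X^*\le5\theta$ at these times. So the window can close only after $t_A$.

Consider time $t_A$, and a candidate $B$ with $t_B\le t_A$. Then $Q_B\ge\theta$, and therefore
$$\Pi_B^+-\Pi_B^-=(1+\alpha)Z-(1-\alpha)Q_B\le8\alpha\theta=8\eta.$$
Suppose the first rule in (5) does not remove $B$. Then (12) gives $\Pi_B^-\le2P\eta$, and so $X_B^++2\eta\le13P\eta$. On the other hand, (8) gives $Z\ge\theta/2$. Thus
$$X^*\ge\frac\theta{2P}-\eta=(50P^2-1)\eta>2P\cdot13P\eta,$$
and the second rule removes $B$.

If the window closes, only candidates with $t_B>t_A$ remain. Since $A$ is uniform in the pool, these form at most half of the pool in expectation. The pool always contains $S$, so window $j+1$ opens with probability at most $d^s2^{-j}$. Summing $\min\{1,d^s2^{-j}\}$ over $j\ge0$ proves the last claim. ∎

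Outside the event of Lemma 4, the total error is at most $T$. Since $\theta=10^4P^7\tau$, Theorem 3 follows.

**Lemma 6.** *Suppose the predictor has expected total squared error at most $R$ on every fixed sequence of length at most $T$. Then Algorithm 2 satisfies $\mathbb E\,\mathrm{Reg}(T)\le CM(1+T/\gamma+\gamma R)$.*

*Proof.* Fix a level $i$. Condition on all level draws, on everything at lower levels, and on the arms drawn at level $i$. Each predictor $(i,a)$ then faces a fixed sequence with independent labels, so its error bound applies.

For the analysis, define $g^i_a$ and the level-$i$ probabilities $\nu_a$ in every round, whether or not that level is drawn. Suppress $t$ and put
$$W_i=\sum_a\nu_a(g^i_a-\mu_a)^2.$$
Given the past, predictor $(i,a)$ receives the round with probability $\pi_i\nu_a$. Hence $\pi_i\,\mathbb E\sum_tW_i\le KR$.

Let $\Delta_a=\max_{a'}\mu_{a'}-\mu_a$, and define
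$$e_i=\max_a\big(|g^i_a-\mu_a|-\Delta_a/4\big)\ge0.$$
The gaps used at level $i$ satisfy
$$\tfrac34\Delta_a-2e_{i-1}\le\hat\Delta_a\le\tfrac54\Delta_a+2e_{i-1}.\tag{14}$$
Every arm, including $\hat a$, has $1/\nu_a\le K+\gamma\pi_i\hat\Delta_a$. Therefore
$$|g^i_a-\mu_a|\le\sqrt{W_i(K+\gamma\pi_i\hat\Delta_a)}\le\frac18\Big(\frac K{\gamma\pi_i}+\hat\Delta_a\Big)+2\gamma\pi_iW_i.$$
Together with (14), this gives
$$e_i\le\frac{e_{i-1}}4+\frac K{8\gamma\pi_i}+2\gamma\pi_iW_i.$$

Put $u_i=\pi_i\,\mathbb E\sum_te_i$, with $\pi_0=\pi_1/2$. Then $u_0\le1$ and
$$u_i\le\frac{u_{i-1}}2+\frac{KT}{8\gamma}+2\gamma KR.$$
So $u_i\le C(1+T/\gamma+\gamma R)$ for all $i$.

Finally, $\sum_a\nu_a\hat\Delta_a\le K/(\gamma\pi_i)$. By (14), level $i$ contributes at most $\frac43(KT/\gamma+4u_{i-1})$ to the expected regret. Summing over the levels proves the lemma. ∎

By Theorem 3 and Lemma 6, the expected regret is $\tilde O(\sqrt{T\tau})$. It remains to choose $m$ and $w$. If $\rho(d,T)>T$, any choice works.

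Otherwise, let $m$ be the largest power of two not exceeding $T/\rho(d,T)$. Let $w$ be the largest power of two not exceeding $\min\{m,d\}$. If $d\ge m$, then $N=m$. If $d<m$, then $N\le Cm^s/d^{s-1}$. In both cases (2) gives
$$\tau\le C\Big(\frac T{m^2}+m^s+d^{\frac{s+1}2}m^{\frac s2}+d^sm^{\frac12}\Big)\le\frac{CT}{m^2}.$$
The last step uses the three bounds on $m$ supplied by the three terms of $\rho$. The regret is thus $\tilde O(T/m)=\tilde O(\rho(d,T))$.

For the panel version, take $w=1$ and define $m$ using $\rho_{\rm pan}$. Then $N=m^s$, and $N/m^2\le\sqrt N$ for $s\le4$. Again $\tau\le CT/m^2$. This proves Theorem 1. ∎

### C. Proof of Theorem 2

We construct a random instance with a random context sequence. A lower bound on the average regret then holds for some fixed instance and sequence.

**Construction.** Let $q\ge1$ be an integer, $c_0=1/(10s^{1/4})$ and $\epsilon=c_0/q$. In every round, let
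$$x_i=(2k_i+v_i)/(2q),$$
where all $k_i\in\{0,\dots,q-1\}$ and $v_i\in\{0,1\}$ are independent and uniform. Given a set $S$ of $s$ dimensions, draw independent uniform signs $\sigma(k)$ for $k\in\{0,\dots,q-1\}^s$. Set
$$\mu_1(x)=\frac12+\frac\epsilon2\,\sigma(k_S)\prod_{i\in S}(-1)^{v_i},\qquad\mu_a(x)=\frac12\quad(a\ne1).$$
Rewards are Bernoulli. Since $\epsilon\le1/(2q)$, the function $\mu_1$ is $1$-Lipschitz in $x_S$ on the grid. It therefore extends to a $[0,1]$-valued function satisfying Assumption 1.

Let $\mathbb P_S$ be the law of the learner's transcript, averaged over $\sigma$. Let $\mathbb P_0$ be its law when all rewards are fair coins.

Call a round *complete* if all of $S$ is measured, and let $n_S$ count the complete rounds. In any other round, some bit $v_i$ with $i\in S$ is unseen. Given the transcript, the reward is then a fair coin independent of $\sigma$, and every arm has expected regret $\epsilon/4$. Hence
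$$\mathbb E_S\,\mathrm{Reg}(T)\ge\frac\epsilon4\,\mathbb E_S(T-n_S).\tag{15}$$

In a complete round where arm 1 returns $y$, the *signed reward* $(2y-1)\prod_{i\in S}(-1)^{v_i}$ has mean $\epsilon\sigma(k_S)$. Let $Y_t(k)$ be the sum of the signed rewards before round $t$ for which $k_S=k$. The posterior mean of $\sigma(k)$ is $\tanh(Y_t(k)\operatorname{artanh}\epsilon)$. Its absolute value is at most $2\epsilon|Y_t(k)|$.

**The first term.** Take $q=\lceil T^{1/(s+2)}\rceil$, so that $\epsilon^2T/q^s\le c_0^2$. Splitting $Y_t(k)$ into a martingale and its drift gives
$$\mathbb E_S|Y_t(k)|\le\sqrt{T/q^s}+\epsilon T/q^s.$$
The current context is independent of the past. So the learner's expected reward in each round is at most $\frac12+\epsilon(c_0+c_0^2)\le\frac12+\frac\epsilon8$. The oracle earns $\frac12+\frac\epsilon4$. The regret is therefore at least $cT^{(s+1)/(s+2)}$.

If $d/b<10$, this already proves the theorem. Assume from now on that $\beta=b/d\le1/10$.

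**The other terms.** Let $n_S'$ count the rounds in which at least one dimension of $S$ is measured. For a uniformly random $S$, the averages of $\mathbb E_0n_S$ and $\mathbb E_0n'_S$ are at most $\beta^sT$ and $s\beta T$. Averaging the sum of the two normalized quantities, we can fix $S$ with
$$\mathbb E_0n_S\le2\beta^sT,\qquad\mathbb E_0n'_S\le2s\beta T.\tag{16}$$

Let $\Phi_t=\sum_kY_t(k)^2$. Under $\mathbb P_0$, this is a nonnegative submartingale whose final expectation is at most $\mathbb E_0n_S$. Stop the transcript at the start of the first round with $\Phi_t>20\beta^sT$. By Doob's inequality, stopping has $\mathbb P_0$-probability at most $1/10$.

The conditional laws under $\mathbb P_0$ and $\mathbb P_S$ differ only at signed rewards. The Kullback–Leibler divergence of a fair sign from a sign with mean $u$, where $|u|\le1/2$, is $-\frac12\log(1-u^2)\le u^2$. By the chain rule, the divergence between the stopped transcripts satisfies
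$$\mathrm{KL}\le4\epsilon^4\cdot20\beta^sT\cdot\mathbb E_0\sum_t\max_k\mathbb P_0\big(\text{round }t\text{ is complete and }k_S=k\mid\text{past}\big).\tag{17}$$

The last probability measures how well the learner can steer its observations into one cell. We bound it in two ways.

- The learner commits to completing $S$ before it sees the last of these $s$ values. So the probability is at most $q^{-1}\,\mathbb P_0(\text{complete}\mid\text{past})$.
- When the learner first requests a dimension of $S$, the whole vector $k_S$ is still uniform. So the probability is at most $q^{-s}\,\mathbb P_0(\text{some dimension of }S\text{ is measured}\mid\text{past})$.

With (16) and (17), these bounds give
$$\mathrm{KL}\le160\,s\,c_0^4\,\min\Big\{\frac{\beta^{2s}T^2}{q^5},\;\frac{\beta^{s+1}T^2}{q^{s+4}}\Big\}.$$
A panel learner commits before seeing any value. For such a learner, the probability in (17) equals $q^{-s}\,\mathbb P_0(\text{complete}\mid\text{past})$, and the minimum can be replaced by $\beta^{2s}T^2/q^{s+4}$.

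Now take
$$q=\big\lceil(\beta^sT)^{2/5}\big\rceil,\qquad q=\big\lceil(\beta^{s+1}T^2)^{1/(s+4)}\big\rceil,\qquad\text{or, for panels,}\quad q=\big\lceil(\beta^sT)^{2/(s+4)}\big\rceil.$$
In each case $\mathrm{KL}\le1/50$. By Pinsker's inequality, the stopped transcripts are within total variation distance $1/10$.

By (16), $\mathbb P_0(n_S>T/2)\le4\beta^s\le2/5$. Consider the event that the transcript is not stopped and $n_S\le T/2$. It has $\mathbb P_0$-probability at least $1/2$, and hence $\mathbb P_S$-probability at least $2/5$. By (15), the regret is at least $\epsilon T/20=c_0T/(20q)$.

The three choices of $q$ yield the remaining terms of $\rho(d/b,T)$ and $\rho_{\rm pan}(d/b,T)$, each truncated at $T$. ∎

## VI. Illustrative Results

Table II evaluates the bounds for $s=2$ and a sufficiently large constant budget. The entries come from the theorems, not from simulations. The last two rows are exact minimax exponents.

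**Table II.** Exponent of $T$ in the regret for $s=2$. With known relevant dimensions, it is $3/4$.

| | $d=T^{1/8}$ | $d=T^{1/6}$ | $d=T^{1/5}$ | $d=T^{1/4}$ |
|---|---|---|---|---|
| Corralling, shared relevance | $13/16$ | $5/6$ | $17/20$ | $7/8$ |
| Best panel learner | $3/4$ | $7/9$ | $4/5$ | $5/6$ |
| Best sequential learner | $3/4$ | $3/4$ | $23/30$ | $4/5$ |

The instances that separate the last two rows have independent coordinates, so one measurement says nothing about another. Sequential measurement helps there because it coordinates observations across rounds.

## VII. Conclusion

We determined the minimax regret of relevance learning with a fixed number of arms and a constant measurement budget, for arbitrary context sequences and arm-dependent relevant dimensions. The learner needs only $2s$ measurements beyond the $Ks$ that the oracle may use. The cost of searching for the relevant dimensions separates from the cost of learning the rewards, and for $s\ge2$ the optimal rate requires sequential measurement.

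The logarithmic factors in our upper bound are large, and we have not optimized them. The exact rates remain open for a continuum of arms, for budgets that grow polynomially, and for panel learners when $s\ge5$.
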